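# The price of orthogonality: ideal denoising of superpositions in a library of bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y=s+z$ be a signal in $R^n$ observed in standard Gaussian white noise. Donoho and Johnstone showed that thresholding in an empirically selected basis comes within a logarithmic factor of the ideal risk $\mathcal R^*(s,\mathcal L)$, for every library $\mathcal L$ of orthonormal bases built from polynomially many vectors. Now let $s$ be a sum of $k$ waveforms taken from *different* bases. Can the library be enlarged, within polynomial size, so that all such sums have ideal risk near $k$? We show that it cannot, however the new bases are designed.

*Theorem:* For every library with polynomially many vectors:

1. For $k\le n^{1/5}$, some combination of $k$ Fourier and $k$ Haar vectors has ideal risk at least $ck^2$. The same holds for spikes and Walsh functions, where the order $k^2$ is exact.
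2. Some combination of $O(\log^3 n)$ binary chirps, with energy of order $n/\log n$, has ideal risk at least $0.99\|s\|_2^2$.
3. For a typical pair of bases, random combinations of about $k$ of their vectors have average ideal risk at least $(1/2-o(1))$ times their average energy. This holds for energies up to $\min(k^2,n)$, apart from logarithmic factors, and the constant $1/2$ is exact.

In each case, subset selection without an orthogonality constraint has risk at most a logarithmic multiple of the number of terms.

**Key Words.** Best Basis. Superpositions. Oracles. Lower Bounds. Orthogonal Sparse Approximation. Matrix Rigidity.

## 1 Introduction

We observe
$$y_i=s_i+z_i,\qquad i=1,\dots,n,$$
with $z_i$ independent $N(0,1)$, and estimate $s$ under squared-error loss. Donoho and Johnstone [7] motivate basis selection by two signals: a step, which is sparse in the Haar basis, and a localized sinusoid, which is sparse in the Fourier basis. The library consisting of these two bases treats either signal well. It does not treat their sum well.

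Their theorem suggests a remedy. It charges only the logarithm of the number of distinct vectors in the library, so exponentially many bases may be added at little cost if they are built from polynomially many vectors. That leaves room for a separate basis for each sparse pattern of Haar and Fourier terms.

In this paper we ask whether some such library makes superpositions sparse. We prove that in general none does, and we determine the loss in several cases.

## 2 Ideal De-Noising with and without orthogonality

For a finite set $m$ of vectors, let $P_m$ be the orthogonal projection onto its span, and put
$$r(s,m)=\|s-P_ms\|^2+\#m .$$
For linearly independent $m$ this is the risk of $P_my$. The ideal risk of [7] is
$$\mathcal R^*(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\sum_{w\in\mathcal B}\min(\langle s,w\rangle^2,1)=\min\{r(s,m): m\subset\mathcal B\in\mathcal L\}.$$
For a finite set $\mathcal M$ of unit vectors we also define
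$$\mathcal R^\perp(s,\mathcal M)=\min\{r(s,m): m\subset\mathcal M\text{ orthonormal}\},\qquad \mathcal R^+(s,\mathcal M)=\min\{r(s,m): m\subset\mathcal M\}.$$
When $\mathcal M$ is the set of vectors occurring in $\mathcal L$,
$$\mathcal R^+(s,\mathcal M)\le\mathcal R^\perp(s,\mathcal M)\le\mathcal R^*(s,\mathcal L)\le\min(n,\|s\|^2).$$

Throughout, $M\ge n$ is an upper bound for $\#\mathcal M$, and $\ell=\log M$. For each of the three ideal risks $\mathcal R$, penalized least squares has risk at most $C\ell(1+\mathcal R)$; see [7, 12, 3]. Upper bounds for best-basis methods are developed further in [6, 9].

Our question is whether, for a given dictionary $\mathcal D$, some library with $M=n^{O(1)}$ has $\mathcal R^*(s,\mathcal L)$ within logarithmic factors of $\mathcal R^+(s,\mathcal D)$ for all $s$. Sometimes one does: for the dictionary of all Heaviside steps, the Haar basis suffices. In general, Gram–Schmidt handles all $k$-term combinations, but uses up to $n(\#\mathcal D)^k$ vectors.

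The closest earlier work concerns particular libraries. Chen, Donoho and Saunders [4] exhibit superpositions that the standard best-basis search represents poorly. Villemoes [19] approximates any combination of $k$ Haar–Walsh wavelet packets, to relative error $\epsilon$, by $O(k^2\log(1/\epsilon))$ orthogonal ones.

The general lower bounds that we know are of two kinds. Some treat a single orthonormal basis [13, 5]. Others apply to every dictionary of a given size, orthogonal or not [14, 11], and so cannot separate a library from $\mathcal D$ itself. We know of no earlier separation that holds against all libraries of polynomial size.

## 3 Superpositions in an adaptively chosen basis

Call two orthonormal bases *$\kappa$-mixed* if at least $\kappa n^2$ of their $n^2$ mutual inner products have absolute value at least $\kappa/\sqrt n$. Spikes and Walsh functions are $1$-mixed.

The real Fourier basis is $(1/11)$-mixed with the Haar basis. Indeed, each of the $n/2$ finest Haar vectors has Fourier coefficients bounded by $2/\sqrt n$, so by Parseval at least $3n/16$ of these coefficients have size at least $1/(2\sqrt n)$. The same argument applies to spikes and sinusoids.

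**Theorem 1** *Consider two $\kappa$-mixed bases of $R^n$, with $n\ge n_0(\kappa)$, and let $1\le k\le n^{1/5}$. For every library with at most $n^a$ vectors, $a\ge1$, there is a combination $s$ of at most $k$ vectors from each basis such that $\|s\|\le n^{a+3}$ and*
$$\mathcal R^*(s,\mathcal L)\ge c\,\kappa\,k^2/a^2 .$$
*Here $c>0$ is absolute.*

Without the orthogonality constraint, the ideal risk of this signal is at most $2k$. Theorem 4 below shows that the square is the right order.

For other dictionaries the loss is far larger. Let $n=2^d\ge16$, and index the coordinates by the field $\mathbb F_n$. The *binary chirps*, or Gold sequences, are
$$x_{\alpha\beta}(t)=n^{-1/2}(-1)^{\mathrm{Tr}(\alpha t+\beta t^3)},\qquad \alpha,\beta\in\mathbb F_n .$$
For each $\beta$ they form an orthonormal basis.

**Theorem 2** *Let $\mathcal L$ be a library with at most $M$ vectors, in $R^n$ or in any Euclidean space containing $R^n$. Put $u=\log(100M)$. For every $k\ge1$ there is a nonzero signed sum $f$ of $k$ binary chirps such that*
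$$\|P_mf\|^2\le 4u\left(\frac{\#m}{n}+\sqrt{\frac{6u}{k}}\right)\|f\|^2\qquad\text{for all } m\subset\mathcal B\in\mathcal L. \tag{1}$$

Take $k=\lceil 384u^3/\delta^2\rceil$, and let $s$ be a multiple of $f$ with $\|s\|^2\le\delta n/(8u)$. By (1), a set with $\#m\le\|s\|^2$ captures at most a fraction $\delta$ of the energy. Larger sets have $r(s,m)>\|s\|^2$. Hence
$$\mathcal R^*(s,\mathcal L)\ge(1-\delta)\|s\|^2 .$$
Even with both oracles, the library hardly improves on the estimate $\hat s=0$. For polynomial libraries this is a risk of order $n/\log n$, whereas subset selection among the chirps has risk $O(\log^4n)$.

The same lower bound holds, for every realization of the noise, for the loss of hard thresholding at any level $\ge2$ in any data-selected basis of $\mathcal L$. At most $\|s\|^2$ coefficients of $s$ exceed $1$ in size. Each of the others incurs an error at least its own size, whether it is kept or killed.

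Two bases suffice to produce this effect. Since the chirps form a tight frame, $R^n$ embeds in $R^{n^2}$ so that the projection $P$ onto $R^n$ sends the natural basis vector $e_{\alpha\beta}$ to $x_{\alpha\beta}/\sqrt n$. Each chirp is then a combination of one vector from the natural basis and one from its reflection by $I-2P$.

The proof of Theorem 2 uses the vectors that complete a basis, although the estimator discards them. Our next result counts only the vectors that are kept, and it applies to a typical pair of bases.

Let $F$ be uniformly distributed on the orthogonal group, and let $X=[\,I\ \ F\,]$. Let $\xi\in\{-1,0,1\}^{2n}$ have independent symmetric entries, each nonzero with probability $p=k/(2n)$. The signal $s=AX\xi$ has on average $k$ terms and energy $kA^2$.

**Theorem 3** *For each $\delta>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn^2}$ over $F$. For every set $\mathcal M$ of at most $M$ unit vectors, and all $k,A\ge1$ with*
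$$kA^2\le c\cdot\min(k^2/\ell^5,\ n/\ell), \tag{2}$$
*we have*
$$E_\xi\,\mathcal R^\perp(s,\mathcal M)\ge(1/2-\delta)\,kA^2 .$$

The set $\mathcal M$ may be designed with full knowledge of $F$, $k$ and $A$. The natural basis alone achieves $k(A^2+1)/2$, by keeping the spikes and abandoning the other component. So for large $A$, *no library does appreciably better than one of the two original bases*. With $M$ polynomial and $k=\ell^2\sqrt n$, the comparison is between an ideal risk of order $n/\log n$ and an attainable risk $O(\sqrt n\log^3n)$.

Two constructions show the limits of these lower bounds.

**Theorem 4** *Let $n=2^d$.*

*(a) There is a library with at most $n^4$ vectors such that, for all $k$, every combination $s$ of $k$ spikes and $k$ Walsh functions has $\mathcal R^*(s,\mathcal L)\le2k^2$.*

*(b) There is $\gamma>0$ and, for large $n$, a set $\mathcal M$ of at most $n^4$ unit vectors such that every such $s$ with $k\le n^\gamma$ has*
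$$\mathcal R^\perp(s,\mathcal M)\le2k+n^{-\gamma}\|s\|^2 .$$

By (b), the conclusion of Theorem 3 fails when $F$ is the Walsh matrix. Incoherence of the two bases is therefore not enough for that theorem. Its proof uses a form of matrix rigidity instead.

## 4 Proof of Theorem 1 by a Perturbation Argument

Choose $x_1,\dots,x_k$ from the first basis and $x_{k+1},\dots,x_{2k}$ from the second. A *cross pair* is a pair $(i,j)$ with $i\le k<j$. Put $\tau=kn^{-19/20}$ and $h=60a$. Define $\Phi(0)=0$ and otherwise
$$\Phi(v)=\sum_{i=1}^{2k}\min\left(1,\frac{\langle v,x_i\rangle^2}{\tau\|v\|^2}\right).$$
By Lemma 5 below, we may arrange the following.

S1. At least $\kappa k^2/2$ cross pairs have $|\langle x_i,x_j\rangle|\ge\kappa/\sqrt n$.

S2. $\Phi(w)\le h$ for every $w\in\mathcal M$.

S3. $\Phi(x-P_Hx)\le h\cdot\#H$ for every $x$ in either basis and every nonempty $H\subset\mathcal M$.

Call $w\in\mathcal M$ *active* if $|\langle w,x_i\rangle|\ge1/n$ for some $i$. Let $s=\sum c_ix_i$, with the $c_i$ independent and uniform on $[-n^{a+2},n^{a+2}]$. For active $w$ we have $P(|\langle w,s\rangle|<1)\le n^{-a-1}$. We can therefore fix $s$ so that $|\langle w,s\rangle|\ge1$ for all active $w$.

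Let $K=\mathcal R^*(s,\mathcal L)$, and let $\mathcal B$ be an ideal basis. It contains at most $K$ active vectors. We may assume $Kh\le k^2$, since otherwise the theorem holds. Put
$$H_i=\{w\in\mathcal B:\langle w,x_i\rangle^2>\tau\},\qquad r_i=x_i-P_{H_i}x_i .$$
All members of $H_i$ are active, and by S2 each $w$ lies in at most $h$ of the sets $H_i$. Thus $\sum_i\#H_i\le Kh$. Separating active from inactive vectors in Parseval's identity, and using S2 again,
$$\sum_i\|r_i\|^2\le Kh\tau+2k/n\le3kn^{-11/20}.$$

We now discard three kinds of cross pairs.

First, discard those involving an index with $\|r_i\|^2>\kappa/(2\sqrt n)$. For large $n$ there are at most $\kappa k^2/4$ such pairs. Every remaining index has $H_i\ne\emptyset$.

Second, discard those with $H_i\cap H_j\neq\emptyset$. There are at most $Kh^2$.

Third, discard those with $\langle r_i,x_j\rangle^2>\tau\|r_i\|^2$ or $\langle r_j,x_i\rangle^2>\tau\|r_j\|^2$. By S3 this removes at most $h\sum_i\#H_i\le Kh^2$ further pairs.

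For a surviving pair, $x_i-r_i$ and $x_j-r_j$ are combinations of disjoint subsets of $\mathcal B$, so they are orthogonal. Hence, for large $n$,
$$|\langle x_i,x_j\rangle|=|\langle r_i,x_j\rangle+\langle x_i,r_j\rangle-\langle r_i,r_j\rangle|\le2n^{-5/8}+\frac{\kappa}{2\sqrt n}<\frac{\kappa}{\sqrt n}.$$
So every pair counted in S1 was discarded. This gives $\kappa k^2/2\le\kappa k^2/4+2Kh^2$, that is, $K\ge\kappa k^2/(8h^2)$. ∎

**Lemma 5** *For $n\ge n_0(\kappa)$, some choice of the $x_i$ satisfies S1–S3.*

**Proof.** Draw the $x_i$ independently and uniformly from their bases. The fraction of cross pairs counted in S1 has mean at least $\kappa$, so S1 has probability at least $\kappa/2$.

For fixed $v$, $\Phi(v)$ is a sum of independent $[0,1]$-valued variables with total mean at most $2n^{-1/20}$. Apply $Ee^{\theta\Phi}\le\exp((e^\theta-1)E\Phi)$ with $e^\theta=n^{1/20}$. This gives
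$$P(\Phi(v)>hj)\le e^2n^{-3aj}.$$
There are at most $n^a$ vectors in S2, and at most $2n^{2aj}$ vectors in S3 with $\#H=j$. So S2 and S3 fail with total probability $O(1/n)$. ∎

## 5 Proof of Theorem 2 by a Parseval Argument

Let $f=\sum_{i\le k}\epsilon_ix_i$, with independent uniformly chosen chirps $x_i$ and independent random signs $\epsilon_i$. For $w\in\mathcal M$, let $\bar w$ be its projection onto $R^n$, and put $\sigma_w^2=\sum_i\langle w,x_i\rangle^2$. Set $\eta=\sqrt{6u/k}$.

By Lemma 6 below and Hoeffding's inequality for the signs, with probability at least $1-3Me^{-u}=0.97$,
$$\sigma_w^2\ge(1-\eta)\frac kn\|\bar w\|^2\quad\text{and}\quad\langle w,f\rangle^2\le2u\,\sigma_w^2\qquad\text{for all }w\in\mathcal M .$$
Also, $\|f\|^2$ has mean $k$ and variance at most $2k^2/n$. So $\|f\|^2\ge k/2$ with probability at least $1-8/n\ge1/2$. Fix an outcome with all these properties.

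In any basis $\mathcal B$ we have $\sum_w\sigma_w^2=k$ and $\sum_w\|\bar w\|^2=n$. We may assume $\eta<1$, since otherwise (1) is trivial. The lower bound on $\sigma_w^2$, applied to the vectors *outside* $m$, gives
$$\sum_{w\in m}\sigma_w^2\le k-(1-\eta)\frac kn(n-\#m)\le k\left(\eta+\frac{\#m}{n}\right).$$
Multiplying by $2u$ and using $k\le2\|f\|^2$ yields (1). ∎

**Lemma 6** *For a unit vector $w\in R^n$, $P(\sigma_w^2<(1-\eta)k/n)\le e^{-k\eta^2/6}$.*

**Proof.** Let $Z=n\langle w,x_1\rangle^2$, so that $EZ=1$. The mean of $n^2x_1(t_1)\cdots x_1(t_4)$ is $1$ if $\sum t_i=\sum t_i^3=0$, and is $0$ otherwise. When $\sum t_i=0$,
$$\textstyle\sum t_i^3=(t_1+t_2)(t_1+t_3)(t_2+t_3),$$
so the two equations force the $t_i$ to be equal in pairs. Hence $EZ^2\le3$ and $Ee^{-\theta Z}\le e^{-\theta+3\theta^2/2}$ for $\theta\ge0$. Apply Chernoff's bound with $\theta=\eta/3$. ∎

## 6 Proof of Theorem 3 by an Information Argument

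We reveal a few of the vectors that the oracle uses. This says little about $\xi$, but afterwards a vector used for one signal is exactly orthogonal to most vectors used for a conditionally independent signal. We deduce that the oracle effectively sees $\xi$ only through a subspace with a sparse basis, and that such a subspace carries at most about half of the energy.

Fix a small $\epsilon>0$, depending on $\delta$. The constant $c$ will be small in terms of $\epsilon$, and the constants in $O(\cdot)$ are absolute. Fix $F$ satisfying Lemma 7 below. We may assume that $\mathcal M$ contains no pair $\pm v$.

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Note that $X$ has operator norm $\sqrt2$, and that (2) implies $\ell^5/c\le k\le cn$.

Put $f=X\xi$ and $K=2kA^2$. If $\|f\|^2\le2k$, let $m=m(\xi)$ attain $\mathcal R^\perp(s,\mathcal M)$; then $\#m\le\|s\|^2\le K$. Otherwise let $m=\emptyset$. With $g=P_mf$,
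$$\mathcal R^\perp(s,\mathcal M)\ge A^2\left(\|f\|^21_{\{\|f\|^2\le2k\}}-\|g\|^2\right).$$
Since $\|f\|^2$ has mean $k$ and variance at most $3k$, the first term in parentheses has mean at least $k-6$. The theorem therefore reduces to the following.

**Energy Bound.**
$$E\|g\|^2\le(1/2+O(\epsilon))\,k. \tag{3}$$

*Step 1: revealing a few vectors.* Given $\xi$, draw a random vector $V$ by
$$P(V=\pm v\mid\xi)=\frac14\left(\frac{\langle f,v\rangle}{\sqrt{2k}}\pm\frac1{\sqrt K}\right)^2,\qquad v\in m .$$
These probabilities sum to at most $1$, and the remaining mass is put at $V=0$. With $B=\sqrt{2kK}$,
$$E(V\mid\xi)=g/B,\qquad P(V\in\{\pm v\}\mid\xi)\ge\langle f,v\rangle^2/(4k)\quad(v\in m). \tag{4}$$
The vector $V$ takes at most $2M+1\le e^{2\ell}$ values.

Let $t=\lfloor\epsilon^2k/\ell\rfloor\ge1$. Let $V,V_1,\dots,V_t$ be independent draws given $\xi$, and let $T_j=(V_1,\dots,V_j)$. For $T=T_{j-1}$, write $\nu$ for the law of $V$ given $T$. Define
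$$\Gamma(w)=\{v:\langle v,w\rangle\ne0,\ v\ne\pm w\},$$
$$D_i=\mathrm{KL}\big(\text{law of }\xi_i\text{ given }T,V\ \big\|\ \text{law of }\xi_i\text{ given }T\big),\qquad D=\sum_iD_i .$$

Because $m$ is orthonormal, $V$ never lies in $\Gamma(V_j)$. A law that avoids a set $\Gamma$ has divergence at least $-\log(1-\nu(\Gamma))\ge\nu(\Gamma)$ from $\nu$. So the conditional mutual information satisfies
$$I(V;V_j\mid T_{j-1})\ge E\,\nu(\Gamma(V_j))=E\,\nu(\Gamma(V)).$$
Summed over $j$, the left side equals $I(V;T_t)\le2\ell$.

Next, $ED=\sum_iI(\xi_i;V_j\mid T_{j-1})$. Since the $\xi_i$ are independent, the sum of this over $j$ is
$$\sum_iI(\xi_i;T_t)\le I(\xi;T_t)\le2t\ell .$$
We can therefore fix $j\le t$, and with it $T=T_{j-1}$, so that
$$E\big[t\,\nu(\Gamma(V))+D\big]\le4\ell. \tag{5}$$
The variable $T$ takes at most $e^{2\epsilon^2k}$ values.

*Step 2: discarding exceptions.* Put $\lambda=\ell/\epsilon^2$. Given $T$, let $\mathcal G$ consist of those $v\in\mathcal M$ with $\nu\{\pm v\}>0$ and
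$$t\,\nu(\Gamma(v))+E(D\mid T,\ V\in\{\pm v\})\le\lambda .$$
By (5) and Markov's inequality, $V$ is nonzero and outside $\pm\mathcal G$ with probability at most $4\epsilon^2$. So by (4), the vector $g^\circ=P_{m\cap\mathcal G}f$ satisfies
$$E\|g-g^\circ\|^2\le16\epsilon^2k. \tag{6}$$

Let $p_i=P(\xi_i\ne0\mid T)$, and put $\zeta_i=\xi_i1_{\{p_i\le4p\}}$. We use the standard bound
$$\textstyle\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2\le\mathrm{KL}(Q\|Q'). \tag{7}$$
It gives $I(\xi_i;T)\ge\frac14E\,p_i1_{\{p_i>4p\}}$. Summing over $i$,
$$E\|\xi-\zeta\|^2\le8\epsilon^2k. \tag{8}$$

*Step 3: splitting the covariance.* Let $\mu=E(\zeta\mid T)$ and $b=E(\zeta\mid T,V)-\mu$. Since $V$ and $T$ are independent given $\xi$, the definition of $V$ gives
$$Y:=E\big(g^\circ(\zeta-\mu)^\top\mid T\big)=B\cdot E\big(1_{\{V\in\pm\mathcal G\}}Vb^\top\mid T\big).$$

Apply $|q'-q|\le(\sqrt{q'}-\sqrt q)^2+2\sqrt q\,|\sqrt{q'}-\sqrt q|$ to the conditional probabilities of $\xi_i=1$ and of $\xi_i=-1$. With (7) and Cauchy–Schwarz this gives $|b_i|\le D_i+4\sqrt{pD_i}$. So we can write $b=b'+b''$, where
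$$|b_i'|\le\min(D_i,2),\qquad\|b''\|\le4\sqrt{pD}.$$
Split $Y=Y'+Y''$ accordingly. By (5) and (2),
$$E\|Y''\|_*\le4B\sqrt{p\,ED}\le8k\sqrt{K\ell/n}\le\epsilon k. \tag{9}$$

*Step 4: a sparse substitute for $Y'$.* Fix the value of $T$. Draw $V$ from $\nu$, and then draw $U\in R^{2n}$ as follows. If $V\notin\pm\mathcal G$, set $U=0$. Otherwise let $U_i=2\,\mathrm{sign}(b_i')$ with probability $|b_i'|/2$, and $U_i=0$ with the remaining probability. Then $BVU^\top$ has mean $Y'$, and $E\|U\|^2\le2\lambda$.

Let $\tilde Y$ be the average of $J=\lceil nK\lambda/(\epsilon^2k)\rceil$ independent copies of $BVU^\top$. Then
$$E\|\tilde Y-Y'\|_F^2\le2B^2\lambda/J\le4\epsilon^2k^2/n. \tag{10}$$

Before sampling, select from $\mathcal G$ a linear basis $\mathcal W$ of its span. The columns of $\tilde Y$ lie in this span. Hence the row space of $\tilde Y$ is spanned by the at most $n$ rows $w^\top\tilde Y$, $w\in\mathcal W$.

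A sample contributes to $w^\top\tilde Y$ only if $V\in\Gamma(w)\cup\{\pm w\}$. By the definition of $\mathcal G$, the expected number of nonzero entries in all these rows is at most
$$J\,\frac\lambda2\sum_{w\in\mathcal W}\big(\nu(\Gamma(w))+\nu\{\pm w\}\big)\le J\,\frac\lambda2\left(\frac{n\lambda}t+1\right)=O\left(\frac{n^2K\ell^4}{\epsilon^{10}k^2}\right)=O\left(\frac{c\,n^2}{\epsilon^{10}\log n}\right). \tag{11}$$
For each value of $T$, fix a realization in which the quantities averaged in (10) and (11) are at most three times these bounds. Since $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$, (9) and (10) give
$$E\|Y-\tilde Y\|_*=O(\epsilon k). \tag{12}$$

Let $\Pi=\Pi(T)$ be the orthogonal projection onto the span of $\mu$ and the rows of $\tilde Y$. The vector $\mu$ adds one row and at most $2n$ nonzero entries. So for small $c$ and large $n$, Lemma 7 gives
$$\|X\Pi\|_F^2\le(1+\epsilon)n\qquad\text{for every value of }T. \tag{13}$$

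*Step 5: conclusion.* Write
$$E\|g\|^2=E\langle g,X\xi\rangle=E\langle g,X\Pi\xi\rangle+E\langle g,X(I-\Pi)\xi\rangle .$$
By (6) and (8), replacing $g$ by $g^\circ$ and $\xi$ by $\zeta$ changes the last term by $O(\epsilon k)$. Since $(I-\Pi)\mu=0$ and $(I-\Pi)\tilde Y^\top=0$, that term then equals
$$E\,\mathrm{tr}\big(X(I-\Pi)(Y-\tilde Y)^\top\big),$$
which is $O(\epsilon k)$ by (12). The other term is at most $\frac12E\|g\|^2+\frac12E\|X\Pi\xi\|^2$. Hence
$$E\|g\|^2\le E\|X\Pi\xi\|^2+O(\epsilon k).$$

The projection $\Pi$ is dependent on $\xi$, but it takes at most $e^{2\epsilon^2k}$ values $\Pi_0$. Apply Lemma 8 below to each $C=\Pi_0X^\top X\Pi_0$, whose trace is bounded by (13). By Jensen's inequality,
$$E\|X\Pi\xi\|^2\le\frac1\epsilon\log\sum_{\Pi_0}Ee^{\epsilon\|X\Pi_0\xi\|^2}\le2\epsilon k+(1+O(\epsilon))\,pn .$$
As $pn=k/2$, this proves (3). ∎

**Lemma 7** *For each $\epsilon>0$ there is $\rho>0$ such that, for large $n$, the following holds with probability at least $1-e^{-\rho n^2}$ over $F$. If a matrix with $2n$ columns has at most $n+1$ rows and at most $\rho n^2/\log n$ nonzero entries, then the projection $\Pi$ onto its row space satisfies $\|X\Pi\|_F^2\le(1+\epsilon)n$.*

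**Proof.** Let $\Pi_{12}$ be the upper right $n\times n$ block of $\Pi$. Then
$$\|X\Pi\|_F^2=\mathrm{tr}\,\Pi+2\langle F,\Pi_{12}\rangle,\qquad\|\Pi_{12}\|_F\le\sqrt n .$$
On each component of the orthogonal group, a function that is $1$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $x$ with probability at most $e^{-c_0nx^2}$, with $c_0>0$ absolute and $n\geq3$ [15, Chapter 5]. Linear functions have mean zero on each component. So for fixed $\Pi$,
$$P(\langle F,\Pi_{12}\rangle>\epsilon n/4)\le e^{-c_0\epsilon^2n^2/16}.$$

Put $q=\lfloor\rho n^2/\log n\rfloor$. After deleting rows, we may assume that the matrix $W$ has full row rank. There are $n^{O(q)}$ choices for its shape and support. For each choice, the entries of $\Pi=W^\top(WW^\top)^{-1}W$ are ratios $Q_{ij}/Q$ of polynomials of degree at most $2n+2$ in $q$ variables, with $Q=\det(WW^\top)>0$.

The signs of the polynomials $nQ_{ij}-lQ$, for integers $|l|\le n$, determine every entry of $\Pi_{12}$ to within $1/n$. They therefore determine $\langle F,\Pi_{12}\rangle$ to within $\sqrt n$.

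By Warren's theorem [20, 2], $S\ge q$ real polynomials of degree at most $\Delta$ in $q$ variables have at most $(8e\Delta S/q)^q$ sign patterns, with zero allowed as a sign. So $n^{O(q)}=e^{O(\rho n^2)}$ representative projections suffice in all. For small $\rho$, a union bound shows that with the stated probability every $\Pi$ satisfies
$$\|X\Pi\|_F^2\le n+1+\epsilon n/2+2\sqrt n\le(1+\epsilon)n. \qquad ∎$$

**Lemma 8** *If $C$ is positive semidefinite with norm at most $2$, and $0<\theta\le1/8$, then*
$$\log Ee^{\theta\xi^\top C\xi}\le(\theta+O(\theta^2))\,p\,\mathrm{tr}\,C .$$

**Proof.** For a standard Gaussian vector $z$, we have $e^{\theta\xi^\top C\xi}=E_z\exp(\sqrt{2\theta}\langle C^{1/2}z,\xi\rangle)$. Condition on the support $S$ of $\xi$ and average over the signs, using $\cosh x\le e^{x^2/2}$. The result is at most
$$\det(I-2\theta C_{SS})^{-1/2}\le\exp\Big(\theta'\sum_{i\in S}C_{ii}\Big),\qquad\theta'=\frac{\theta}{1-4\theta}.$$
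The average of this over $S$ is at most $\exp\big(p\sum_i(e^{\theta'C_{ii}}-1)\big)$. The lemma follows because $0\le C_{ii}\le2$. ∎

## 7 Proof of Theorem 4 by Construction

Write $R^n=(R^2)^{\otimes d}$. Spikes are tensor products of $e_0,e_1$, and Walsh functions are tensor products of $e_\pm=(e_0\pm e_1)/\sqrt2$. A *cell* is a subspace obtained by restricting some factors to the lines spanned by these four vectors and leaving the others free. The projection of a spike onto a cell is a multiple of a spike in the free factors, and likewise for Walsh functions.

*(a)* For each cell, and each choice of one spike and one Walsh function of that cell, fix an orthonormal basis of the cell in which their span uses at most two vectors. There are $8^d=n^3$ such choices, hence at most $n^4$ vectors. Let $\mathcal L$ consist of all orthonormal bases made from these vectors.

Given $s$, start from the cell $R^n$. Whenever two of the spikes in $s$ have linearly independent projections onto a cell, split the cell along $e_0,e_1$ in a free factor where they differ. This distributes those spikes between the two halves, and each half receives at least one. The process ends with at most $k$ cells, each meeting only one spike direction.

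Split each of these cells in the same way along $e_\pm$ to separate the Walsh functions. We obtain an orthogonal decomposition into at most $k^2$ cells. In each of them, $s$ needs at most two basis vectors.

*(b)* Index spikes by $x\in\{0,1\}^d$ and Walsh functions by $y\in\{0,1\}^d$. Their inner product is $n^{-1/2}(-1)^{x\cdot y}$, where $x\cdot y$ is computed in the integers.

Following Alman and Williams [1], we interpolate this sign on the typical values of $x\cdot y$. Let $q=\lfloor\beta d\rfloor$ for a small constant $\beta$, and let $j_0=\lfloor d/4-q/2\rfloor$. The polynomial
$$Q(j)=(-1)^{j_0}\sum_{i\le q}(-2)^i\binom{j-j_0}{i}$$
equals $(-1)^j$ for $j_0\le j\le j_0+q$. On $\{0,\dots,d\}$ it is bounded by $2^q\Sigma$, where $\Sigma=\sum_{i\le q}\binom{2d}i$. Newton's formula gives
$$Q(x\cdot y)=\sum_{\#S\le q}c_S\prod_{i\in S}x_iy_i,$$
where $c_S$ is the forward difference of $Q$ at $0$ of order $\#S$. Both $\sum|c_S|$ and the number of terms are at most $4^q\Sigma^2$, which is at most $n^{1/4}$ for small $\beta$. Thus
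$$Q(x\cdot y)=\langle\phi_x,\psi_y\rangle,\qquad\|\phi_x\|^2,\ \|\psi_y\|^2\le n^{1/4},$$
in a space of dimension at most $n^{1/4}$.

Let $s$ involve the distinct spikes $x_1,\dots,x_k$ and the distinct Walsh functions $y_1,\dots,y_k$. For independent uniform $u,u'\in\{0,1\}^d$, each $(x_i\oplus u)\cdot(y_j\oplus u')$ is Binomial$(d,1/4)$. If $\gamma\le1/10$ is small enough, Hoeffding's inequality provides shifts $u,u'$ that put all $k^2$ of these numbers in $[j_0,j_0+q]$.

Shifting multiplies $(-1)^{x\cdot y}$ by a sign depending on $x$ and a sign depending on $y$. After absorbing the shifts and signs into $\phi$ and $\psi$, we have $\langle\phi_{x_i},\psi_{y_j}\rangle=(-1)^{x_i\cdot y_j}$ for all $i,j$.

Let $k_0=2^l$, with $n^\gamma<k_0\le2n^\gamma$. Fix the first $l$ factors to a pattern of $e_0,e_1$ used by none of the $k$ spikes. Fix the next $l$ to a pattern of $e_\pm$ used by none of the $k$ Walsh functions. The resulting cell is orthogonal to all $2k$ vectors and has dimension $n/k_0^2$. It therefore contains $k_0^2$ mutually orthogonal copies of the space of the $\phi$'s and $\psi$'s. Fix these copies in advance for each such cell, and label them $(i,j)$.

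Add $n^{-1/4}\sum_{j\le k_0}\phi_{x_i}^{(i,j)}$ to the $i$-th spike, and subtract $n^{-1/4}\sum_{i\le k_0}\psi_{y_j}^{(i,j)}$ from the $j$-th Walsh function. The $2k$ new vectors are exactly orthogonal. Each is determined by its type, the cell, the shifts, its label and its index. So after normalization they all come from a fixed set $\mathcal M$ of at most $2k_0^3n^3\le n^4$ vectors.

Since $k\le\sqrt n/2$, the squared coefficients of $s$ sum to at most $2\|s\|^2$. Using the same coefficients with the new vectors gives squared error at most $4k_0n^{-1/4}\|s\|^2\le n^{-\gamma}\|s\|^2$. ∎

## 8 Discussion

1. *Variations.* Theorem 1 also holds for $\mathcal R^\perp$ if the bound on $\|s\|$ is dropped. Suppose that $\mathcal R^\perp\le K$ on the span of the $x_i$. By scaling, this span is covered by the finitely many subspaces spanned by orthonormal sets of at most $K$ vectors. It then lies in one of them, and the proof applies with that set in place of $\mathcal B$. Comparing with Theorem 4(b), for spikes and Walsh functions the best worst-case $\mathcal R^\perp$ is linear in $k$ at moderate amplitudes and quadratic at unrestricted ones.

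2. *Ranges of validity.* For spikes and Walsh functions the square law also holds, up to logarithms, near $k=\sqrt n$. By the uncertainty principle for supports [8], in its Walsh form, every nonzero vector has at least $\sqrt n$ nonzero coefficients in one of the two bases. So for $k>\ell\sqrt n$, with positive probability no vector of the library is orthogonal to all of $k$ random spikes and $k$ random Walsh functions. A large generic combination of these has $\mathcal R^*=n$. We have not proved the square law for $k$ between $n^{1/5}$ and $\sqrt n$. We also do not know whether the term $k^2/\ell^5$ in (2) can be replaced by the condition that $k$ exceed a power of $\ell$.

3. *Related Literature.* The conditioning in Step 1 adapts the correlation rounding argument of [17], and Step 4 uses Maurey's sampling method [16]. Lemma 7 is a metric form of the parameter count by which Valiant [18] showed that generic matrices are rigid. Subspaces with sparse generating sets are related to rigidity in [10]. The interpolation in Theorem 4(b) is the one used in [1] to show that the Walsh matrix is not rigid, and Theorem 4(a) is in the spirit of [19].
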